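# Optimal quantum dataset for learning a quantum channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Open quantum systems evolve by quantum channels. Two mixed training states determine a unitary transformation, but the corresponding number for channels has been open. We determine it up to an absolute constant. For $n$-qubit channels of Kraus rank at most $r\ge2$ and process infidelity $0\le\varepsilon<1/8$, the minimum size of an ancilla-free dataset is
$$\Theta\big(\min\{r^2/\varepsilon,\ r2^n,\ 4^n\}\big).$$
Exact learning therefore needs exponentially many states as soon as there is a second Kraus operator, while approximate learning needs a number independent of $n$. We then drop the assumption of perfect training. A dataset of $r^2\,\mathrm{poly}(1/\varepsilon)$ states, taken from only $\mathrm{poly}(1/\varepsilon)$ bases, makes the training loss of every model agree with its process infidelity to within $\varepsilon$. We also give an explicit, efficiently preparable dataset of size $\mathrm{poly}(r/\varepsilon)$ with the same guarantee. As applications, we find the minimum ancilla size for learning a channel from one input state, and we obtain process tomography at constant accuracy with the optimal order of queries and only $2\log_2r+O(1)$ clean qubits per input.

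## I. Introduction

A basic task of quantum machine learning (QML) [1] is to reproduce an unknown quantum process from examples. The learner chooses input states, obtains the corresponding outputs, and fits a model to these pairs. Each distinct input needs its own preparation procedure and adds a term to the cost function, so one wants as few of them as possible.

For unitary processes the answer is known. Pure inputs must be exponentially numerous [2], unless they are entangled with a large ancilla [3]. Yu, Zhao, Zhao and Wang [4] showed that two mixed inputs are necessary and sufficient for any number of qubits; closely related results appear in Refs. [5, 6]. Later work treats the trade-off between the rank and the number of inputs [7], robust certification of gates [8], and generalization between input ensembles [9]. Several guarantees of the last kind fail for channels [9].

Reference [4] closes with two problems. One is to relate dataset size to generalization when training is imperfect. The other concerns general dynamics: *how many training states are needed to learn a quantum channel?*

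A channel on dimension $N=2^n$ with $r$ Kraus operators has about $rN^2$ parameters. Compressed process tomography recovers it from roughly that many expectation values [10, 11], and the optimal number of channel uses has the same order [12, 13]. Generalization bounds for variational models grow with the number of trainable gates [14], which is exponential for an arbitrary channel. To our knowledge, no dataset of size independent of $n$ was known even for $r=2$.

In this work we solve the channel problem. Since one output state carries $N^2$ numbers, counting parameters suggests that $O(r)$ states should suffice. This is wrong in two ways. Exact learning takes $\Theta(rN)$ states for $2\le r\le N$. Learning to infidelity $\varepsilon$ takes $\Theta(r^2/\varepsilon)$ states on all sufficiently large systems. The upper bound holds for all targets at once and places no restriction on the model. We also address the problem of imperfect training, and show that order $r^2$ states still suffice at any fixed accuracy. The squared Kraus rank thus controls dataset size much as the VC dimension does in classical learning.

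Section II states the results and explains the ideas, and Sec. III gives the applications. Complete proofs are in the Appendix.

## II. Main results on channel learning

### A. The minimum training dataset problem

The target $\Phi$ and the model $\Psi$ are channels on $n$ qubits. A dataset of size $t$ is a list $\{(\rho_j,\Phi(\rho_j))\}_{j=1}^t$ whose inputs are fixed in advance. As in Ref. [4], the size counts distinct states, and many copies of each may be used.

Let $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$ be the fidelity, and let $J_\Phi=\sum_{x,y}\Phi(|x\rangle\langle y|)\otimes|x\rangle\langle y|$ be the Choi matrix. The *empirical risk* and the *quantum risk* are
$$\hat R_\Phi(\Psi)=\frac1t\sum_{j=1}^t\big[1-F(\Phi(\rho_j),\Psi(\rho_j))\big],\qquad R_\Phi(\Psi)=1-F(J_\Phi/N,J_\Psi/N).$$
The quantum risk is the process infidelity. For unitaries $U,V$ it equals $1-|\mathrm{Tr}\,U^\dagger V|/N$, which is within a factor of two of the risk used in Ref. [4].

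Any ensemble with mean $I/N$ can be prepared by measuring half of a maximally entangled state. By monotonicity of the fidelity, $R_\Phi(\Psi)$ therefore bounds the average loss on every such ensemble, including Haar-random pure states.

A list of inputs is *$(r,\varepsilon)$-sufficient* if $\hat R_\Phi(\Psi)=0$ implies $R_\Phi(\Psi)\le\varepsilon$ for every target of Kraus rank at most $r$ and every model of any Kraus rank. We write $t_{\min}(n,r,\varepsilon)$ for the smallest size of such a list.

### B. Minimum size of training datasets

We first show that every small dataset confuses two channels.

**Proposition 1 (Lower bound).** *Let $n,r\ge2$ and $q=\min\{r-1,N/4\}$. For any $t\le qN/4$ states there are two channels $\Phi_\pm$ of Kraus rank at most $r$ that agree on all of them and satisfy*
$$R_{\Phi_+}(\Phi_-)\ge\tfrac18\min\{1,q^2/t\}.$$

The two channels discard a register of dimension about $r$ inside a subspace of dimension about $\varepsilon N$. This part of the output has dimension only $m\approx\varepsilon N/r$. Each training state then imposes $m^2$ equations on about $rNm$ parameters, so a relative phase can be hidden until $t\approx rN/m\approx r^2/\varepsilon$.

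For the upper bound, let $G_1,\dots,G_t$ be independent $N\times N$ Ginibre matrices, meaning that their entries are independent standard complex Gaussians. The dataset $\mathcal D_1$ has $2t+1$ inputs: the state $I/N$ and the states proportional to
$$I+\frac{H}{2\|H\|},\qquad H\in\{G_j+G_j^\dagger,\ i(G_j-G_j^\dagger)\}.$$

**Proposition 2 (Upper bound).** *There is an absolute constant $C$ such that, with probability at least $1-2e^{-N}$, the following holds for all $r$, all targets $\Phi$ of Kraus rank at most $r$, and all models $\Psi$. If $\hat R_\Phi(\Psi)=0$ on $\mathcal D_1$, then*
$$R_\Phi(\Psi)\le Cr^2/t.$$
*If in addition $t\ge CrN$, then $\Psi=\Phi$.*

The proof shows that the example behind Proposition 1 is the worst case. If the risk exceeds $\varepsilon$, we compress the output of $\Phi-\Psi$ to dimension $m\approx\varepsilon N/r$ while keeping order $m^2$ large singular values. Random sampling and rounding describe the compressed map with $O(rNm)$ bits, even if $\Psi$ has full Kraus rank. A fixed map of this kind nearly annihilates all the $G_j$ with probability $e^{-\Omega(tm^2)}$, which beats the union bound once $t\gg rN/m$.

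The main obstacle is that $\Phi-\Psi$ may be dominated by a few directions, and then compression does not leave enough large singular values. We first flatten the map with a filter that alters only $O(m)$ output dimensions.

Since $N^2$ states spanning all matrices are always sufficient, the two propositions solve the minimum training dataset problem.

**Theorem 3 (Minimum size).** *For $n,r\ge2$ and $0\le\varepsilon<1/8$,*
$$t_{\min}(n,r,\varepsilon)=\Theta\big(\min\{r^2/\varepsilon,\ r2^n,\ 4^n\}\big),$$
*with absolute implied constants. For $\varepsilon=0$ the first entry is omitted.*

### C. Training datasets for imperfect training

In practice the empirical risk does not vanish, and one wants its value to predict the quantum risk. Let $\tau$ be the maximally mixed qubit state, and let $U_1,\dots,U_s$ be independent Haar-random unitaries. The dataset $\mathcal D_2$ has the $s2^c$ inputs
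$$U_i\big(|x\rangle\langle x|\otimes\tau^{\otimes(n-c)}\big)U_i^\dagger,\qquad 1\le i\le s,\quad x\in\{0,1\}^c.$$

**Theorem 4 (Uniform generalization).** *For $r\ge1$ and $0<\varepsilon<1$ there are $s=O(\varepsilon^{-24})$ and $c$ with $2^c=O(r^2\varepsilon^{-32})$ such that the following holds for every $n\ge c$. With probability at least $1-e^{-N}$, the dataset $\mathcal D_2$ satisfies*
$$\hat R_\Phi(\Psi)\le R_\Phi(\Psi)\le\hat R_\Phi(\Psi)+\varepsilon \tag{1}$$
*for all targets of Kraus rank at most $r$ and all models.*

The dependence on $r$ is optimal by Proposition 1. We have not optimized the powers of $\varepsilon$.

The proof treats the support of each input as a quantum code and shows that the Knill–Laflamme conditions hold approximately for most of these codes. For one fixed channel, this is the usual decoupling argument [15]. Here the channel is chosen after the codes, and yet a number of bases independent of both $n$ and $r$ suffices. A constant number of random bases plays a similar role in uncertainty relations [16].

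### D. Efficient training dataset with mixed states

The random states above are hard to prepare. At the price of a polynomially larger dataset, they can be replaced by explicit ones.

**Proposition 5 (Efficient dataset).** *There is an absolute constant $C$ such that, for $r\ge1$, $0<\varepsilon<1$ and $n\ge C\log(2r/\varepsilon)$, an explicit dataset $\mathcal D_3$ of size at most $(2r/\varepsilon)^C$ satisfies Eq. (1) for all targets of Kraus rank at most $r$ and all models. Each input is prepared from clean and maximally mixed qubits with $O(n\log(2r/\varepsilon))$ gates.*

A small control register in uniform superposition applies short words of a quantum expander to the maximally mixed qubits. The use of expanders to make a test independent of dimension goes back to Ref. [17]. We use the depth-one expander of Ref. [18], whose small proven gap makes the exponent $C$ very large.

**Remark 1.** The upper bound $O(rN)$ for exact learning can also be deduced from uniqueness theorems for low-rank states [19], applied to $\Phi^\dagger(|v\rangle\langle v|)$. The new parts of Theorem 3 are the dimension-free upper bound and the matching lower bound.

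**Remark 2.** The results are not tied to the Choi state. By Lemma S4, the average loss on Haar-random pure inputs lies between $R_\Phi(\Psi)-r/\sqrt N$ and $R_\Phi(\Psi)$. The minimum size for that risk is therefore also $\Theta(r^2/\varepsilon)$ whenever $r\ge2$ and $r/\sqrt N\le\varepsilon<1/16$.

**Remark 3.** Equation (1) tolerates targets of only approximately low rank. If $\Phi$ is within risk $\eta$ of a channel of Kraus rank $r$, the triangle inequality for the Bures distance gives $\sqrt{R_\Phi(\Psi)}\le\sqrt{\hat R_\Phi(\Psi)}+\sqrt\varepsilon+2\sqrt\eta$.

## III. Applications

### A. Applications to ancilla-assisted learning

One Choi state determines a channel, but it needs $n$ ancilla qubits. Let $a_{\min}$ be the least ancilla dimension for which a single state $\omega$, with label $(\Phi\otimes\mathrm{id})(\omega)$, is $(r,\varepsilon)$-sufficient. This label records exactly the action of $\Phi$ on the span of the blocks of $\omega$ [20].

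With an ancilla of dimension $a$, that space is spanned by at most $a^2$ positive operators $\langle\psi|\omega|\psi\rangle$. Hence $a_{\min}^2\ge t_{\min}$. Conversely, if $a^2>t$, choose linearly independent Hermitian ancilla operators $I,O_1,\dots,O_t$. For small $\eta>0$, the label of $\omega\propto I+\eta\sum_j\rho_j\otimes O_j$ determines every $\Phi(\rho_j)$. In the range of Theorem 3 we obtain
$$\log_2a_{\min}=\min\Big\{\log_2\frac r{\sqrt\varepsilon},\ \frac{n+\log_2r}2,\ n\Big\}+O(1).$$
For fixed $r$ and $\varepsilon>0$, a constant number of ancilla qubits is enough.

### B. Applications to process tomography

Theorem 4 also controls the number of channel uses. Every label of $\mathcal D_2$ has rank at most $rN/2^c$. A state of rank $\kappa$ in dimension $N$ can be estimated with expected trace-norm error $\varepsilon$ from $O(\kappa N/\varepsilon^2)$ copies, using collective measurements [21]. Estimating all labels therefore takes $O(srN^2/\varepsilon^2)$ uses of $\Phi$.

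Choose $\Psi$ to minimize the average trace-norm distance to these estimates. This is a semidefinite program, because the model has no rank constraint. The triangle inequality and $1-F(\rho,\sigma)\le\frac12\|\rho-\sigma\|_1$ give $\mathbb E\hat R_\Phi(\Psi)\le\varepsilon$, so $\mathbb ER_\Phi(\Psi)\le2\varepsilon$.

At constant accuracy this uses $O(r4^n)$ queries, the order that is optimal for unrestricted protocols [12, 13]. The inputs are nonadaptive and ancilla-free, and each contains only $2\log_2r+O(1)$ clean qubits.

## IV. Concluding remarks

We have determined the minimum dataset size for channel learning in all three parameters. The constant-size datasets known for unitaries have no exact analogue at Kraus rank two. They have an approximate analogue at every fixed rank, and it survives imperfect training.

Three questions remain. Our lower bound uses nonunital channels, and we do not know whether $O(r/\varepsilon)$ states suffice for unital targets. The optimal dependence on $\varepsilon$ in Eq. (1) is open. So is the existence of efficiently preparable datasets of the optimal size.

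## References

[1] J. Biamonte et al., Nature **549**, 195 (2017).

[2] K. Poland, K. Beer, and T. J. Osborne, arXiv:2003.14103.

[3] K. Sharma et al., Phys. Rev. Lett. **128**, 070501 (2022).

[4] Z. Yu, X. Zhao, B. Zhao, and X. Wang, *Optimal quantum dataset for learning a unitary transformation*, arXiv:2203.00546.

[5] D. M. Reich, G. Gualdi, and C. P. Koch, arXiv:1305.3222.

[6] C. H. Baldwin, A. Kalev, and I. H. Deutsch, arXiv:1404.2877.

[7] H. Zhao, L. Lewis, I. Kannan, Y. Quek, H.-Y. Huang, and M. C. Caro, arXiv:2310.19882.

[8] R. Lin and G. Li, arXiv:2611.40682.

[9] J. Favre, A. Angrisani, and Z. Holmes, arXiv:2610.03690.

[10] G. Gutoski and N. Johnston, arXiv:1309.0840.

[11] M. Kliesch, R. Kueng, J. Eisert, and D. Gross, arXiv:1701.03135.

[12] A. A. Mele and L. Bittel, arXiv:2512.10214.

[13] K. Chen, F. Girardi, A. Oufkir, N. Yu, and Z. Zhang, arXiv:2604.17369.

[14] M. C. Caro et al., Nat. Commun. **13**, 4919 (2022).

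[15] P. Hayden, M. Horodecki, A. Winter, and J. Yard, Open Syst. Inf. Dyn. **15**, 7 (2008).

[16] O. Fawzi, P. Hayden, and P. Sen, J. ACM **60**, 44 (2013).

[17] D. Aharonov, A. W. Harrow, Z. Landau, D. Nagaj, M. Szegedy, and U. Vazirani, *Local tests of global entanglement and a counterexample to the generalized area law*, FOCS 2014.

[18] A. Anshu, S. Balasubramanian, J. Haferkamp, A. W. Harrow, and X. Tan, arXiv:2609.01605.

[19] J. Chen et al., Phys. Rev. A **88**, 012109 (2013).

[20] J. B. Altepeter et al., Phys. Rev. Lett. **90**, 193601 (2003).

[21] R. O'Donnell and J. Wright, *Efficient quantum tomography*, STOC 2016.

[22] G. Pataki, Math. Oper. Res. **23**, 339 (1998).

[23] G. Pisier, *Remarques sur un résultat non publié de B. Maurey*, Séminaire d'Analyse Fonctionnelle (1980–1981).

[24] R. I. Oliveira, Probab. Theory Relat. Fields **166**, 1175 (2016).

[25] J. Forster, J. Comput. Syst. Sci. **65**, 612 (2002).

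[26] E. Meckes and M. Meckes, *Spectral measures of powers of random matrices*, Electron. Commun. Probab. **18** (2013).

## Appendix: Proofs of the main results

The letter $C$ denotes absolute constants whose value may change. We write $\|\cdot\|_p$ for Schatten norms and $\|\cdot\|$ for the operator norm.

For a finite family $K=(K_a)$ of matrices, put
$$S_K=\sum_aK_a^\dagger K_a,\qquad T_K=\sum_aK_aK_a^\dagger.$$
A family with $r$ members has $\|T_K\|\le r\|S_K\|$. In particular, $\Phi(I)\le rI$ for a channel of Kraus rank at most $r$.

Let $|K\rangle\!\rangle=\sum_xK|x\rangle\otimes|x\rangle$. The matrix $\sum_a|K_a\rangle\!\rangle\langle\!\langle K_a|$ has partial traces $\mathrm{Tr}_{\rm out}=S_K^{\mathsf T}$ and $\mathrm{Tr}_{\rm in}=T_K$. The map $\Delta(X)=\sum_aK_aXL_a^\dagger$ has Choi matrix $\sum_a|K_a\rangle\!\rangle\langle\!\langle L_a|$. As an operator between Hilbert–Schmidt spaces, $\Delta$ has singular values $\sigma_i(\Delta)$, with $\sum_i\sigma_i(\Delta)^2=\|J_\Delta\|_2^2$. Writing $\Delta(X)=[K_aX]_a\,[L_a]_a^\dagger$ in terms of block rows bounds the largest one:
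$$\|\Delta\|_{2\to2}^2\le\|S_K\|\,\|T_L\|. \tag{S1}$$

We use $F(YY^\dagger,Y'Y'^\dagger)=\|Y^\dagger Y'\|_1$. For channels with Kraus families $K$ and $L$, it gives
$$R_\Phi(\Psi)=1-\tfrac1N\big\|(\mathrm{Tr}\,K_a^\dagger L_b)_{a,b}\big\|_1. \tag{S2}$$
The Bures distance $\beta(P,P')=(\mathrm{Tr}P+\mathrm{Tr}P'-2F(P,P'))^{1/2}$ is a metric on positive semidefinite matrices, and $\beta(YY^\dagger,Y'Y'^\dagger)\le\|Y-Y'\|_2$. By the Powers–Størmer inequality,
$$\beta(P,P')^2\le\|\sqrt P-\sqrt{P'}\|_2^2\le\|P-P'\|_1. \tag{S3}$$

Finally, let $Q$ be Ginibre with $m$ rows and let $W=Q^\dagger Q/m$. The entries of $W-I$ are centered and uncorrelated, with variance $1/m$. Consequently,
$$\mathbb E\,WXW=X+\tfrac1m\mathrm{Tr}(X)\,I. \tag{S4}$$

### 1. The lower bound

**Proof of Proposition 1.** Let $m=\lfloor\frac N4\min\{q/t,1/q\}\rfloor\ge1$. Fix $N\times m$ matrices $A_1,\dots,A_q$ whose $qm$ columns are orthonormal. We construct contractions $X_1,\dots,X_m:\mathbb C^q\to\mathbb C^N$ in turn, by an extreme-point argument in the style of Ref. [22].

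Let $\mathcal H_y$ be the orthogonal complement of the ranges of all $A_a$ and of $X_1,\dots,X_{y-1}$. Its dimension is at least $N-2qm+q\ge N/2+q$. Let $\mathcal V$ be the space of maps $X:\mathbb C^q\to\mathcal H_y$ satisfying the $tm$ scalar linear equations
$$\sum_aA_a^\dagger\rho_jX|a\rangle=0,\qquad j=1,\dots,t.$$
Take $X_y$ to be an extreme point of $\{X\in\mathcal V:\|X\|\le1\}$, and suppose that exactly $p$ of its singular values equal one.

Consider the maps into $\mathcal H_y$ that vanish on the corresponding right singular vectors and have range orthogonal to the left ones. They form a space of dimension at least $(q-p)N/2$. Adding a small such map to $X_y$ leaves it a contraction, so by extremality this space meets $\mathcal V$ only in zero. Thus $(q-p)N/2\le tm\le qN/4$, and $p\ge q/2$.

Define $N\times m$ matrices $B_a$ by $B_a|y\rangle=X_y|a\rangle$. Then $\sum_aA_a^\dagger\rho_jB_a=0$ for all $j$. By orthogonality of the ranges,
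$$P=\sum_a(A_aA_a^\dagger+B_aB_a^\dagger)=\sum_aA_aA_a^\dagger+\sum_yX_yX_y^\dagger\le I,$$
and $\ker(I-P)$ has dimension at least $2m$. Choose isometries $W_0,W_1:\mathbb C^m\to\ker(I-P)$ with orthogonal ranges. Let $\Phi_\pm$ have the $q+1\le r$ Kraus operators
$$K_0^\pm=\sqrt{I-P},\qquad K_a^\pm=W_0A_a^\dagger\pm W_1B_a^\dagger\quad(1\le a\le q).$$
Both maps preserve the trace. They agree on each $\rho_j$, because the cross terms vanish.

For $a,b\ge1$ we have $K_0^\pm K_a^\mp=0$ and
$$\mathrm{Tr}\,K_a^{+\dagger}K_b^-=\langle b|\Big(mI-\sum_yX_y^\dagger X_y\Big)|a\rangle.$$
So the matrix in Eq. (S2) is positive semidefinite, with trace $N-2\sum_y\|X_y\|_2^2\le N-qm$. Hence $R_{\Phi_+}(\Phi_-)\ge qm/N\ge\frac18\min\{q^2/t,1\}$. ∎

### 2. The upper bound

For a linear map $\Delta$, let $\phi(\Delta)=\sum_i\min\{\sigma_i(\Delta)^2,1\}$. By Mirsky's inequality for singular values, $\sqrt\phi$ is 1-Lipschitz in the norm $\|J_\Delta\|_2$.

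Fix an absolute constant $\delta\in(0,1)$, to be chosen in Lemma S2. The constants $C$ in Lemmas S1 and S2 do not depend on it. For a list $\theta=(A_i,B_i)_{i=1}^\ell$ of $m\times N$ matrices with Gaussian-integer entries, put
$$\Lambda_\theta(X)=\frac\delta{N\sqrt\ell}\sum_iA_iXB_i^\dagger,\qquad|\theta|^2=\sum_i\big(\|A_i\|_2^2+\|B_i\|_2^2\big).$$

**Lemma S1.** *Let $p=\lceil N/t\rceil$. With probability at least $1-2e^{-N}$, the following hold for all $S,S'\ge0$ and all $\ell,m,\theta$:*
$$\Big\|\frac1t\sum_jG_j^\dagger G_j\Big\|\le CN,\qquad\Big\|\frac1t\sum_jG_jG_j^\dagger\Big\|\le CN, \tag{S5}$$
$$\frac1t\sum_j\mathrm{Tr}[G_j^\dagger SG_jS']\le C\big(\mathrm{Tr}S+p\|S\|\big)\big(\mathrm{Tr}S'+p\|S'\|\big), \tag{S6}$$
$$\sum_j\|\Lambda_\theta(G_j)\|_2^2\ge\frac t2\phi(\Lambda_\theta)-|\theta|^2-6\ell mN. \tag{S7}$$

*Proof.* Equation (S5) is the standard norm bound for a $tN\times N$ Gaussian matrix. For large $C$ it fails with probability at most $e^{-N}/2$.

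For fixed $N\times p$ contractions $U,V$, the sum $\sum_j\|U^\dagger G_jV\|_2^2$ is dominated by a sum of $tp^2$ independent standard exponential variables. It exceeds $u$ with probability at most $2^{tp^2}e^{-u/2}$. The contractions have a $1/4$-net in operator norm of size at most $9^{2Np}$. By sesquilinearity, the supremum of the sum is at most four times its maximum over pairs from the net. Since $Np\le tp^2$, the supremum is at most $Ctp^2$, except with probability $e^{-N}/2$. Now Eq. (S6) follows, because any nonzero $S/(\mathrm{Tr}S/p+\|S\|)$ is a convex combination of projectors of rank at most $p$.

For fixed $\theta$,
$$\mathbb E\,e^{-\|\Lambda_\theta(G_j)\|_2^2}=\prod_i\big(1+\sigma_i(\Lambda_\theta)^2\big)^{-1}\le e^{-\phi(\Lambda_\theta)/2}.$$
By Markov's inequality, Eq. (S7) fails with probability at most $e^{-|\theta|^2-6\ell mN}$. The list $\theta$ has $4\ell mN$ integer coordinates, and $\sum_{z\in\mathbb Z}e^{-z^2}<2$. The total failure probability for Eq. (S7) is thus at most $\sum_{\ell,m\ge1}e^{-3\ell mN}\le e^{-N}$. ∎

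From now on we fix matrices $G_j$ satisfying Lemma S1. The next proof uses Maurey's sampling method [23], and it averages a lower-tail bound over random perturbations in the spirit of Ref. [24].

**Lemma S2.** *There is an absolute constant $C_*\ge1$ with the following property. Let $r,m\ge1$ be integers with $t\ge C_*rN/m$. Let $\Delta$ have a Hermitian Choi matrix $J$ with $\|J\|_2=1$, and assume:*

*(a) $\|\mathrm{Tr}_{\rm in}J^2\|\le1/m$ and $\|\Delta\|_{2\to2}\le4/m$;*

*(b) $J=J_0+\sum_a|K_a\rangle\!\rangle\langle\!\langle L_a|$, where $\operatorname{rank}J_0\le2r$, $\|J_0\|_2\le1$, and $\mathrm{Tr}S+m\|S\|\le4\sqrt r$ for both $S=S_K$ and $S=S_L$.*

*Then $\Delta(G_j)\ne0$ for some $j$.*

*Proof.* Let $\langle\cdot\rangle$ denote either of two averages over a matrix $X$: uniform over $G_1,\dots,G_t$, or over a fresh Ginibre matrix. Both obey the bounds (S5) and (S6). For the second, $\langle\|\Theta(X)\|_2^2\rangle=\|J_\Theta\|_2^2$ for every linear map $\Theta$. Note also that $p\le m$.

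*Step 1: compress the output.* Let $Q,Q'$ be independent $m\times N$ Ginibre matrices, and put $\Delta_Q(X)=Q\Delta(X)Q'^\dagger$. Let $M=\Delta\Delta^*$, viewed as an operator on $\mathbb C^N\otimes\mathbb C^N$. It has trace one and norm at most $16/m^2$. Its marginals $M_1,M_2$ are $\mathrm{Tr}_{\rm in}J^2$ and its transpose. We have $\mathbb E\sum_i\sigma_i(\Delta_Q)^2=m^2$. Applying Eq. (S4) to both tensor factors gives
$$\mathbb E\sum_i\sigma_i(\Delta_Q)^4=m^4\,\mathrm{Tr}M^2+m^3\big(\mathrm{Tr}M_1^2+\mathrm{Tr}M_2^2\big)+m^2\le19m^2.$$
Since $\min\{x,1\}\ge x/10-x^2/400$ for $x\ge0$,
$$\mathbb E\,\phi(\Delta_Q)\ge m^2/20. \tag{S8}$$

*Step 2: reduce the number of terms.* Let $\ell_0=\lceil r/\delta\rceil$, and let $g$ be an independent Ginibre matrix with $\ell_0$ rows. Put
$$K_i'=\ell_0^{-1/2}\sum_ag_{ia}K_a,\qquad L_i'=\ell_0^{-1/2}\sum_ag_{ia}L_a.$$
Append $2r$ pairs from a singular value decomposition of $J_0$, giving each member of a pair the square root of its singular value. This yields $\ell=\ell_0+2r\le4r/\delta$ pairs. Since $\|J_0\|_1\le\sqrt{2r}$, both $\mathbb E\,\mathrm{Tr}S_{K'}$ and $\mathbb E\,\mathrm{Tr}S_{L'}$ are at most $6\sqrt\ell$. By Eq. (S6) and assumption (b), the map $\Delta'(X)=\sum_iK_i'XL_i'^\dagger$ satisfies
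$$\mathbb E\big\langle\|\Delta'(X)-\Delta(X)\|_2^2\big\rangle=\ell_0^{-1}\big\langle\mathrm{Tr}[X^\dagger S_KXS_L]\big\rangle\le C\delta.$$
Compression by $Q$ and $Q'$ multiplies this mean square by $m^2$.

*Step 3: round.* Let $h^2=\delta/(N\sqrt\ell)$. Round each real coordinate of $QK_i'/h$ and $Q'L_i'/h$ to a neighboring integer, independently and without bias. This gives a random list $\theta=(A_i,B_i)$ with
$$hA_i=QK_i'+\Xi_i,\qquad hB_i=Q'L_i'+\Xi_i'.$$
Given $Q,Q',g$, the entries of the errors $\Xi_i,\Xi_i'$ are independent and centered, with variance at most $h^2$. Expand $\Lambda_\theta(X)-Q\Delta'(X)Q'^\dagger$ into its three mutually uncorrelated error terms. Its expected squared norm is at most
$$h^2m^2\,\mathbb E\,\mathrm{Tr}\big[S_{K'}XX^\dagger+S_{L'}X^\dagger X\big]+h^4\ell m^2\|X\|_2^2.$$
By Eq. (S5), this averages to at most $C\delta m^2$. Together with Step 2, we obtain for both averages
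$$\mathbb E\big\langle\|\Lambda_\theta(X)-\Delta_Q(X)\|_2^2\big\rangle\le C\delta m^2. \tag{S9}$$
Moreover, $\mathbb E|\theta|^2\le12m\sqrt\ell/h^2+2\ell mN\le14\ell mN/\delta$.

*Step 4: compare.* Equation (S9) for the Ginibre average, Eq. (S8) and the Lipschitz property of $\sqrt\phi$ give
$$\mathbb E\,\phi(\Lambda_\theta)\ge m^2/40-C\delta m^2.$$
Suppose that $\Delta(G_j)=0$ for all $j$. Then Eq. (S9) for the empirical average gives $\mathbb E\sum_j\|\Lambda_\theta(G_j)\|_2^2\le C\delta tm^2$. Take expectations in Eq. (S7) and divide by $tm^2$:
$$\frac1{80}\le C\delta+\frac{20\ell N}{\delta tm}\le C\delta+\frac{80}{\delta^2C_*}.$$
Choosing first $\delta$ small and then $C_*$ large makes this false. ∎

Next we construct the flattening filter. It is a constrained analogue of Forster's rescaling to isotropic position [25]. For an operator $0<Z\le I$ on the output, write $J^Z=(Z\otimes I)J(Z\otimes I)$. Call $Z$ *admissible* if $\operatorname{rank}(I-Z)\le2m$.

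**Lemma S3.** *Let $J$ be Hermitian, and suppose that $\|J^Z\|_2$ is bounded away from zero over admissible $Z$. Then some admissible $Z$ satisfies*
$$\|\mathrm{Tr}_{\rm in}(J^Z)^2\|\le\|J^Z\|_2^2/m.$$

*Proof.* For $\mu>0$, choose a minimizer $Z$ of
$$\tfrac12\|J^Z\|_2^2-\mu\log\det Z^2$$
over $0<Z\le I$. One exists because the objective diverges as $Z$ becomes singular. Put $f_\mu=\|J^Z\|_2^2$ and $T=\mathrm{Tr}_{\rm in}(J^Z)^2$.

For a unit vector $v$, replace $Z^2$ by $Z(I-\eta|v\rangle\langle v|)Z$. The objective changes by $\eta(\mu-\langle v|T|v\rangle)+O(\eta^2)$. Small positive $\eta$ is always feasible, and small negative $\eta$ is feasible when $v\in\operatorname{ran}(I-Z)$. So $\langle v|T|v\rangle\le\mu$ for all $v$, with equality on that range. Since $\mathrm{Tr}\,T=f_\mu$,
$$\|T\|\le\mu,\qquad\operatorname{rank}(I-Z)\le f_\mu/\mu.$$

Adding the optimality inequalities for two values of $\mu$ shows that $-\log\det Z^2$ is nonincreasing in $\mu$. The inequality for the smaller value then shows that $f_\mu$ is nondecreasing.

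Start with $\mu>\|J\|_2^2/m$ and halve $\mu$ repeatedly. While $f_\mu/\mu<m$, the minimizer is admissible, so $f_\mu$ stays bounded away from zero. There is therefore a first step with $f_\mu/\mu\ge m$. At that step $f_\mu/\mu\le f_{2\mu}/\mu<2m$. The minimizer is admissible and has $\|T\|\le\mu\le f_\mu/m$. ∎

**Proof of Proposition 2.** Under perfect training, $\Phi-\Psi$ annihilates $I$ and every $G_j$. Let $J=J_\Phi-J_\Psi$. For every $Z$, the map with Choi matrix $J^Z$ annihilates the same matrices. So $J^Z$ is traceless. It also has at most $r$ positive eigenvalues, which gives
$$\|J^Z\|_1\le2\sqrt r\,\|J^Z\|_2. \tag{S10}$$
Set $m=\lceil C_*rN/t\rceil$.

Suppose first that $m=1$ and $J\ne0$. Then $J/\|J\|_2$ satisfies condition (a) of Lemma S2 trivially. By Eq. (S10), its spectral decomposition satisfies (b) with $J_0=0$. This contradicts the lemma, so $\Psi=\Phi$ whenever $t\ge C_*rN$.

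Now let $m\ge2$, so that $m\le2C_*rN/t$. Suppose for contradiction that
$$\beta(J_\Phi,J_\Psi)^2=2NR_\Phi(\Psi)\ge25rm. \tag{S11}$$
We have $\Psi(I)=\Phi(I)\le rI$. For admissible $Z$ it follows that
$$\beta(J_\Phi,J_\Phi^Z)^2\le\mathrm{Tr}[(I-Z)^2\Phi(I)]\le2rm,$$
and likewise for $\Psi$. The triangle inequality gives $\beta(J_\Phi^Z,J_\Psi^Z)\ge2\sqrt{rm}$. By Eqs. (S3) and (S10), $\|J^Z\|_2\ge2m\sqrt r$.

Take $Z$ from Lemma S3, and put
$$H=J^Z,\qquad\gamma=\|H\|_2\ge2m\sqrt r,\qquad\Sigma=J_\Phi^Z+J_\Psi^Z.$$
Then
$$\|\mathrm{Tr}_{\rm in}H^2\|\le\gamma^2/m,\qquad-\Sigma\le H\le\Sigma,\qquad\mathrm{Tr}_{\rm out}\Sigma\le2I,\qquad\mathrm{Tr}_{\rm in}\Sigma\le2rI.$$
Among the leading $r$ eigenvectors of $\Sigma$, keep those with eigenvalue at least $2m$, and let $\Pi$ project onto their span. Since $\Pi\le\Sigma/(2m)$, we have $\mathrm{Tr}_{\rm out}\Pi\le I/m$. Decompose
$$H=H_0+\Pi^\perp H\Pi^\perp,\qquad H_0=\Pi H+H\Pi-\Pi H\Pi.$$
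Here $\operatorname{rank}H_0\le2r$ and $\|H_0\|_2\le\gamma$.

Choose an orthonormal basis $|E_a\rangle\!\rangle$ of $\operatorname{ran}\Pi$ that diagonalizes $\Pi H\Pi$, with eigenvalues $\mu_a$. Then $\|E_a\|^2\le\|S_E\|\le1/m$. By Eq. (S1), each term of $H_0$ is the Choi matrix of a map of $2\to2$ norm at most $\gamma/m$:

- We have $\Pi H=\sum_a|E_a\rangle\!\rangle\langle\!\langle D_a|$ with $|D_a\rangle\!\rangle=H|E_a\rangle\!\rangle$, and $\|T_D\|=\|\mathrm{Tr}_{\rm in}[H\Pi H]\|\le\gamma^2/m$.
- The term $H\Pi$ is the adjoint of $\Pi H$. Taking the adjoint of a Choi matrix replaces $\Delta(X)$ by $\Delta(X^\dagger)^\dagger$, which preserves the norm.
- We have $\Pi H\Pi=\sum_a|E_a\rangle\!\rangle\langle\!\langle\mu_aE_a|$, and $\|\sum_a\mu_a^2E_aE_a^\dagger\|\le\gamma^2/m$.

For the remaining term, let $\Sigma'=\Pi^\perp\Sigma\le\Sigma$. Since $-\Sigma'\le\Pi^\perp H\Pi^\perp\le\Sigma'$, we can write $\Pi^\perp H\Pi^\perp=\sqrt{\Sigma'}\,O\sqrt{\Sigma'}$ with $O$ a Hermitian contraction. Let $|K_a\rangle\!\rangle$ and $|L_a\rangle\!\rangle$ be the columns of $\sqrt{\Sigma'}$ and $\sqrt{\Sigma'}\,O$. Both families have $\|S\|\le2$, $\|T\|\le2r$ and $\mathrm{Tr}S\le\mathrm{Tr}\Sigma'$. By Eq. (S1), this term contributes at most $2\sqrt r\le\gamma/m$ to the $2\to2$ norm.

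Finally, $\Sigma+H=2J_\Phi^Z$ has rank at most $r$. So the eigenvalues of $\Sigma$ after the first $r$ sum to at most $\|H\|_1$. Hence $\mathrm{Tr}\Sigma'\le2rm+2\sqrt r\gamma$, and both families satisfy
$$\mathrm{Tr}S+m\|S\|\le4rm+2\sqrt r\gamma\le4\sqrt r\gamma.$$

Thus $H/\gamma$ satisfies all hypotheses of Lemma S2, although its map annihilates every $G_j$. So Eq. (S11) is false, and $R_\Phi(\Psi)<25rm/(2N)\le25C_*r^2/t$. ∎

**Proof of Theorem 3.** Proposition 2 gives the upper bounds $O(r^2/\varepsilon)$ and $O(rN)$, and a spanning set gives $N^2$. By Proposition 1, a sufficient dataset for $\varepsilon<1/8$ has $t>qN/4$ or $t\ge q^2/(8\varepsilon)$. Since $q\ge\min\{r,N\}/4$, this is the claimed lower bound. ∎

### 3. Imperfect training

Consider an ensemble of isometries $V:\mathbb C^k\to\mathbb C^N$ whose states $VV^\dagger/k$ average to $I/N$. For families $K,L$, define the block row $Y_V(K)=k^{-1/2}[K_aV]_a$ and
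$$\Gamma_V(K,L)=Y_V(K)^\dagger Y_V(L),\qquad\bar\Gamma(K,L)=\frac1{kN}(\mathrm{Tr}\,K_a^\dagger L_b)_{a,b}\otimes I_k.$$
Put
$$d(K,L)=\mathbb E_V\|\Gamma_V(K,L)-\bar\Gamma(K,L)\|_1,\qquad d(K)=d(K,K).$$
This is a seminorm of the block matrix $(K_a^\dagger L_b)$. It is unchanged by unitary recombination within either family, and it does not increase when members are deleted. With $w(K)=\mathrm{Tr}S_K/N=\mathbb E_V\|Y_V(K)\|_2^2$, the Cauchy–Schwarz inequality gives
$$d(K,L)\le2\sqrt{w(K)w(L)}. \tag{S12}$$

If $K,L$ are Kraus families of $\Phi,\Psi$, then $\|\Gamma_V\|_1$ is the fidelity of the two outputs and $\|\bar\Gamma\|_1=1-R_\Phi(\Psi)$. Together with the monotonicity noted in Sec. II A, this gives
$$0\le R_\Phi(\Psi)-\hat R_\Phi(\Psi)\le d(K,L). \tag{S13}$$

**Lemma S4.** *Suppose that $\mathbb E_V\|V^\dagger MV\|_2^2\le\lambda\frac kN\|M\|_2^2$ for every traceless $M$. If $K$ has $\ell$ members and $\|S_K\|,\|S_L\|\le1$, then $d(K,L)\le\ell\sqrt\lambda$. Haar-random isometries satisfy the hypothesis with $\lambda=k/N$.*

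*Proof.* The blocks of $\Gamma_V-\bar\Gamma$ are $V^\dagger M_{ab}V/k$, where $M_{ab}$ is the traceless part of $K_a^\dagger L_b$. This matrix has rank at most $\ell k$, so
$$d(K,L)^2\le\frac{\ell\lambda}N\sum_{a,b}\|K_a^\dagger L_b\|_2^2=\frac{\ell\lambda}N\mathrm{Tr}[T_KT_L]\le\ell^2\lambda.$$
For Haar-random $V$ and traceless $M$, the second-moment formula gives
$$\mathbb E\|V^\dagger MV\|_2^2=\frac{k(Nk-1)}{N(N^2-1)}\|M\|_2^2\le\frac{k^2}{N^2}\|M\|_2^2.\qquad∎$$

For $\mathcal D_2$, put $q=2^c$ and $k=N/q$. The isometry $V$ is uniform over the maps $U_i(|x\rangle\otimes I_k)$.

**Lemma S5.** *With probability at least $1-e^{-N}$, for all $\ell,m\ge1$ and all families $K$ of $\ell$ matrices of size $m\times N$,*
$$d(K)\le C\|S_K\|\Big(\frac\ell{\sqrt q}+\frac{\ell m}{N\sqrt s}\Big).$$

*Proof.* Fix two such families with $\|S_K\|,\|S_L\|\le1$. Then $w(K),w(L)\le\ell m/N$. By Lemma S4, the mean of $d(K,L)$ over the $U_i$ is at most $\ell/\sqrt q$.

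Replacing $(U_i)$ by $(U_i')$ changes $Y_V(K)$, in mean square over $V$, by at most $\sum_i\|U_i-U_i'\|_2^2/(sN)$. The same holds for $L$. So $d(K,L)$ is Lipschitz in the Euclidean metric on $U(N)^s$, with constant $\xi=2\sqrt{\ell m/s}\,/N$.

A $\xi$-Lipschitz function of independent Haar unitaries exceeds its mean by $u$ with probability at most $e^{-Nu^2/(12\xi^2)}$ [26]. For $u=C\ell m/(N\sqrt s)$ this equals $e^{-C^2\ell mN/48}$. The unit ball of the norm $\|S_K\|^{1/2}$ has a $1/4$-net of size at most $9^{2\ell mN}$, and the supremum of $d(K,L)$ is at most twice its maximum over pairs from the net. A union bound over these pairs and over $\ell,m$ finishes the proof. ∎

Fix unitaries satisfying Lemma S5. In the rest of this subsection we write $\delta=s^{-1/6}$ and $\ell_*=\delta^3\sqrt q$, and we put
$$\pi(K)=N^{-2}\sum_{a,b}|\mathrm{Tr}\,K_a^\dagger K_b|^2.$$
The next lemma removes the restriction on the output dimension when the Choi spectrum is flat.

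**Lemma S6.** *Let $K$ be a possibly random family of $\ell$ matrices of size $N\times N$. Suppose that, for some $v>0$,*
$$\mathbb E\,w(K)\le v,\qquad\mathbb E\,\mathrm{Tr}S_K^2\le Nv,\qquad\mathbb E\,\pi(K)\le v^2/\ell.$$
*Then $\mathbb E\,d(K)\le C\delta(v+\ell/\ell_*)$.*

*Proof.* Let $m=\lceil vN/\ell\rceil$, let $Q$ be an independent $m\times N$ Ginibre matrix, and put $\tilde K_a=QK_a/\sqrt m$. By convexity, $d(K)\le\mathbb E_Q\,d(\tilde K)$. By Eq. (S4),
$$\mathbb E\,\mathrm{Tr}S_{\tilde K}^2=\mathbb E\,\mathrm{Tr}S_K^2+\frac{N^2}m\mathbb E\,\pi(K)\le2Nv.$$
Let $P$ be the spectral projector of $S_{\tilde K}$ for eigenvalues at most $\delta^{-2}$. Then $\mathbb E\,w(\tilde KP^\perp)\le2\delta^2v$. Equation (S12) and Cauchy–Schwarz give
$$\mathbb E\,d(\tilde K)\le\mathbb E\,d(\tilde KP)+C\delta v.$$
By Lemma S5, $d(\tilde KP)\le C\delta(\ell/\ell_*+v+\ell/N)$. Since $N\ge\ell_*$, the claim follows. ∎

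**Lemma S7.** *If $K$ has at most $\ell_*$ members of size $N\times N$ and $\|S_K\|\le1$, then $d(K)\le C\delta^{1/4}$.*

*Proof.* After recombining and dropping zero members, we may assume $\mathrm{Tr}\,K_a^\dagger K_b=0$ for $a\ne b$, with decreasing weights $\lambda_a=\|K_a\|_2^2/N$. The weights sum to at most one. Let $K^i$ consist of the members with $2^i\le a<2^{i+1}$, and put $v_i=2^i\lambda_{2^i}$. Then $\sum_iv_i\le2$.

For an integer $D\ge0$, let $K^{i,D}=K^i\cup\dots\cup K^{i+D}$. This family has at most $2^{i+D+1}$ members, each of weight at most $v_i/2^i$. So Lemma S6 applies with $v=2^{D+1}v_i$. Summing over the nonempty $K^i$ gives
$$\sum_id(K^{i,D})\le C\delta2^D\sum_i(v_i+2^i/\ell_*)\le C\delta2^D. \tag{S14}$$

Split $\Gamma_V(K,K)-\bar\Gamma(K,K)$ into blocks indexed by $(i,i')$. The band $|i-i'|\le D$ is a sum, over $i$, of one row strip and one column strip. Each strip is a submatrix of the matrix for $K^{i,D}$. So the band has mean trace norm at most $C\delta2^D$.

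Outside the band $\bar\Gamma$ vanishes. Take polar decompositions $Y_i=Y_V(K^i)=W_i|Y_i|$, and define
$$Y_i'=W_i\bar\Gamma_i^{1/2},\qquad\bar\Gamma_i=\bar\Gamma(K^i,K^i).$$
Let $Y=[Y_i]_i$ and $Y'=[Y_i']_i$. Equation (S3), with Eq. (S14) for $D=0$, gives $\mathbb E_V\|Y-Y'\|_2^2\le C\delta$. Hence
$$\mathbb E_V\|Y^\dagger Y-Y'^\dagger Y'\|_1\le C\sqrt\delta.$$
Extracting one block diagonal contracts the trace norm, so deleting the band multiplies this bound by at most $2D+2$.

For $i<i'$ we have
$$\|Y_i'^\dagger Y_{i'}'\|_1\le\|\bar\Gamma_i^{1/2}\|_1\,\|\bar\Gamma_{i'}^{1/2}\|\le2^{(i-i')/2}\sqrt{v_iv_{i'}}.$$
The sum of these terms over $i'-i>D$ is at most $C2^{-D/2}$. Altogether,
$$d(K)\le C\big(\delta2^D+(D+1)\sqrt\delta+2^{-D/2}\big).$$
Take $D=\lceil\frac12\log_2(1/\delta)\rceil$. ∎

**Proof of Theorem 4.** Let $1/\delta$ be an integer, and set $s=\delta^{-6}$ and $\ell=r/\delta$. Let $q$ be the least power of two with $q\ge4r^2\delta^{-8}$, so that $\ell_*\ge2\ell$. Let $K$, with $r$ members, and $L$ be Kraus families of $\Phi$ and $\Psi$. We show that $d(K,L)\le C\delta^{1/4}$.

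Let $P$ be the spectral projector of $\Psi(I)$ for eigenvalues above $\ell$. Its rank is at most $N/\ell$, so $w(PK)\le r/\ell=\delta$. By Eq. (S12),
$$d(K,L)\le d(PK,L)+d(K,P^\perp L)\le2\sqrt\delta+d(K,P^\perp L).$$
We may therefore replace $L$ by $P^\perp L$ and assume $\|S_L\|\le1$ and $\|T_L\|\le\ell$.

Recombine $L$ into orthogonal members with decreasing weights $\nu_b=\|L_b\|_2^2/N$. Let $L^{\rm h}$ be the first $\ell$ members and $L^{\rm t}$ the rest, so every weight in $L^{\rm t}$ is at most $1/\ell$. Lemma S7, applied to $(K\cup L^{\rm h})/\sqrt2$, gives $d(K,L^{\rm h})\le C\delta^{1/4}$.

For the tail, the matrix $(\mathrm{Tr}\,K_a^\dagger L_b^{\rm t}/N)$ has rank at most $r$ and squared 2-norm at most $1/\ell$. Hence $\|\bar\Gamma(K,L^{\rm t})\|_1\le\sqrt\delta$. Let $\Pi_V$ project onto the range of $Y_V(K)$, which has dimension at most $rk$. Then
$$\mathbb E_V\|\Gamma_V(K,L^{\rm t})\|_1\le\big(\mathbb E_V\|\Pi_VY_V(L^{\rm t})\|_2^2\big)^{1/2}.$$

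Sample $L_i'=\ell^{-1/2}\sum_bg_{ib}L_b^{\rm t}$ for $1\le i\le\ell$, with $g$ Ginibre. We have $\mathbb E_g\,w(L')\le1$, and the Gaussian second moments give
$$\mathbb E_g\,\mathrm{Tr}S_{L'}^2=\mathrm{Tr}S_{L^{\rm t}}^2+\tfrac1\ell\mathrm{Tr}\,T_{L^{\rm t}}^2\le2N,$$
$$\mathbb E_g\,\pi(L')=\sum_{b>\ell}\nu_b^2+\tfrac1\ell\Big(\sum_{b>\ell}\nu_b\Big)^2\le\tfrac2\ell.$$
So Lemma S6 with $v=2$ gives $\mathbb E_g\,d(L')\le C\delta$.

The quantity $\|\Pi_VY_V(L')\|_2^2$ has mean $\|\Pi_VY_V(L^{\rm t})\|_2^2$ over $g$. It is at most the sum of the $rk$ largest eigenvalues of $\Gamma_V(L',L')$. Since $k\|\bar\Gamma(L',L')\|_2^2=\pi(L')$, that sum is at most
$$\sqrt{r\pi(L')}+\|\Gamma_V(L',L')-\bar\Gamma(L',L')\|_1.$$
Averaging over $V$ and $g$ gives $\mathbb E_V\|\Pi_VY_V(L^{\rm t})\|_2^2\le\sqrt{2\delta}+C\delta$.

Collecting the terms, $d(K,L)\le C\delta^{1/4}$. Choosing $1/\delta=\lceil(C/\varepsilon)^4\rceil$ and applying Eq. (S13) proves the theorem. ∎

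### 4. The efficient dataset

**Proof of Proposition 5.** We use Theorem 2.2 of Ref. [18]. On any positive number of qubits divisible by three, it provides 16 explicit depth-one circuits $U_1,\dots,U_{16}$ of Pauli or CNOT gates. The second largest singular value of $\frac1{16}\sum_iU_i\otimes\bar U_i$ is at most $1-g_0$, where $g_0=1/(2\cdot10^8)$.

Choose $c\ge6$ such that $n-c$ is a positive multiple of three. Put $q=2^c$, $k=N/q$ and $u=\lfloor(c-2)/4\rfloor$. Read the first $2+4u$ bits of $z\in\mathbb F_q$ as $z_0\in\mathbb Z_4$ and $z_1,\dots,z_u\in\{1,\dots,16\}$. On $n-c$ qubits, let $W_z=i^{z_0}U_{z_1}\cdots U_{z_u}$. The map $\mathcal E(M)=\mathbb E_zW_z^\dagger MW_z$ contracts traceless matrices in 2-norm by the factor $(1-g_0)^u$.

For each of the $q^4$ polynomials $f$ of degree at most three over $\mathbb F_q$, define the isometry
$$V_f=q^{-1/2}\sum_{x\in\mathbb F_q}|x\rangle\otimes W_{f(x)}.$$
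The inputs of $\mathcal D_3$ are the states $V_fV_f^\dagger/k$. For uniform $f$, the values $f(x)$ are uniform and four-wise independent. In particular, the random phases make the inputs average to $I/N$.

Let $M$ be traceless, with $k\times k$ blocks $M_{xy}$. Averaging first over the phases and then over the words gives
$$\begin{aligned}q^2\,\mathbb E_f\|V_f^\dagger MV_f\|_2^2&=\sum_{x\ne y}\|M_{xy}\|_2^2+\mathbb E_f\Big\|\sum_xW_{f(x)}^\dagger M_{xx}W_{f(x)}\Big\|_2^2\\&\le\|M\|_2^2+\Big\|\mathcal E\Big(\sum_xM_{xx}\Big)\Big\|_2^2\\&\le\big(1+q(1-g_0)^{2u}\big)\|M\|_2^2.\end{aligned}$$
So Lemma S4 applies with $\lambda=1/q+(1-g_0)^{2u}$. Some $c=O(\log(2r/\varepsilon))$ makes $r\sqrt\lambda\le\varepsilon$, and Eq. (S13) then gives Eq. (1). The size is $q^4\le(2r/\varepsilon)^C$.

To prepare an input, start from $|+\rangle\langle+|^{\otimes c}\otimes\tau^{\otimes(n-c)}$. Compute $f(x)$ into work qubits with $O(c^2)$ gates, apply the controlled word $W_{f(x)}$ with $O(nu)$ gates, and uncompute $f(x)$. The total is $O(nc)$ gates. ∎
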